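\documentclass[12pt,a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\sF}{\mathsf F}
\newcommand{\sE}{\mathsf E}
\newcommand{\bb}{\mathbf b}
\newcommand{\bc}{\mathbf c}
\newcommand{\ii}{\mathrm i}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The curse of dimensionality for deep neural networks in Sobolev time-space: a dichotomy for evolution equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
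We determine which evolution equations $Q(\partial_t,-\Delta)u=0$ on the $d$-dimensional torus can be approximated by deep neural networks without the curse of dimensionality. They are exactly the parabolic ones. For parabolic equations of any order, networks with the Rectified Cubic Unit (ReCU) reach accuracy $\epsilon$ in Sobolev time-space norms with size polynomial in $d$ and $1/\epsilon$. In $L^2$ this extends to semilinear equations of Cahn--Hilliard, Swift--Hohenberg and complex Ginzburg--Landau type. For every other well-posed equation, including the wave and Schr\"odinger equations, size exponential in $d$ is necessary, even if the network may use the initial datum as an activation function. If one-way functions exist, superpolynomial size is necessary even for smooth data that are themselves networks of polynomial size.
\end{abstract}

\section{Introduction}

Deep networks have become a common tool for partial differential equations in many variables, and a series of theorems explains part of their success. For Kolmogorov equations \cite{GHJW,HJS}, semilinear heat equations \cite{AJKP,DM,HJKN,MS} and certain Hamilton--Jacobi--Bellman equations \cite{GH}, the solution can be approximated to accuracy $\epsilon$ by a network of size polynomial in the dimension $d$ and in $1/\epsilon$, provided that the data can. These proofs emulate a Monte Carlo method derived from a Feynman--Kac formula, so they need an underlying Markov process. Probabilistic methods for other Cauchy problems exist \cite{HT}, but to our knowledge they give no such bounds for data of finite smoothness. Abdeljawad and Grohs \cite{AG} approached general evolution equations through their natural Sobolev time-space norms and constructed ReCU approximants in these norms. Their argument uses only the regularity of the solution, and the exponent in their size bound is proportional to $d$. This leaves open for which evolution equations the curse of dimensionality can be avoided.

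Our main result, Theorem \ref{thm:main}, answers this question for all well-posed equations $Q(\partial_t,-\Delta)u=0$ on the torus, where $Q$ is a polynomial that is monic in $\partial_t$.
\begin{itemize}
\item If the equation is parabolic, polynomial size suffices in the Sobolev time-space norms of every order with spatial exponent $p\le2$. In $L^2$ one may add a bounded Lipschitz nonlinearity. No maximum principle is needed.
\item If it is not parabolic, size $2^{\Omega(d)}$ is needed for an $L^1$ error of $d^{-O(1)}$. This holds at every depth, even when a single neuron may evaluate the initial datum. It is unconditional, and it excludes every construction that uses the data as a black box.
\item If it is not parabolic and one-way functions exist, there are smooth data, exactly realized by ReCU networks of polynomial size, whose solutions need networks of superpolynomial size.
\end{itemize}
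Thus the curse is already present for $\partial_t^2u=\Delta u$ and for $\ii\partial_tu=-\Delta u$. The only restriction on the networks in the lower bounds is that weights and neuron values are at most exponential in the size.

The upper bound cannot be obtained by sampling the fundamental solution. For $\partial_tu=(1+\ii a)\Delta u$ on $\R^d$, its $L^1$ norm is $(1+a^2)^{d/4}$. We replace it by a complex mixture of ordinary heat kernels which is close as an operator on $L^2$, and whose mass is polynomial in $1/\epsilon$ and independent of $d$. We then use Maurey's sampling argument \cite{Pi} and the multilevel Picard idea of \cite{EHJK}. For the lower bound we show that every non-parabolic equation reproduces the fractional Talbot effect \cite{BK} on a carrier wave of polynomial frequency. The evolution then performs a Walsh--Hadamard transform of length $2^{\Omega(d)}$. Applied to a function of Maiorana--McFarland type \cite{Mc}, this transform reveals preimages under a given Boolean map.

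The hardness of Walsh--Hadamard transforms is a theme of quantum complexity theory \cite{AA}. The closest hardness results that we know concern network representations of spin states \cite{GD} and the simulation of coupled oscillators \cite{BBKSW}. There the computation is encoded in the couplings, whereas our equation is fixed and has constant coefficients. The passage from networks to Boolean circuits is familiar from \cite{VRPS}, and our hashing step follows \cite{IL}.

\subsection{Outline}

Section \ref{sec:prelim} introduces the equations and states three lemmas on their Fourier multipliers, which are proved in Appendix \ref{app}. Section \ref{sec:network} defines the networks and relates them to Boolean circuits. Section \ref{sec:main} contains the constructions and the reduction, and ends with Theorem \ref{thm:main}.

\subsection{Notations}

We write $\T^d=(\R/\Z)^d$ with $d\ge2$, and identify functions on $\T^d$ with periodic functions on $\R^d$. Functions are complex valued, and $\C$ is identified with $\R^2$. We put $\rho_3(x)=\max\{0,x\}^3$ and $\Sigma_\theta=\{\varrho e^{\ii\vartheta}:\varrho\ge0,\ |\vartheta|\le\theta\}$. For a bit vector $\bb$, $|\bb|$ is its number of ones, and $\oplus$ is addition modulo two. The letters $c,C$ denote constants that may change from line to line. They may depend on the equation and on the orders of the Sobolev spaces, but never on $d$, on the accuracy or on the data.

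\section{Evolution equations in Sobolev time-space and their properties}\label{sec:prelim}

\begin{definition}[Sobolev time-space]
Let $k,n\in\N_0$ and $1\le p,q\le\infty$. As in \cite{AG}, we set
\[
\|v\|_{W^{n,p}_{k,q}}=\sum_{l\le k}\|\partial_t^lv\|_{L^q((0,1),W^{n,p}((0,1)^d))}.
\]
Here the $W^{n,p}$ norm is the $\ell^p$ norm of $(\|D^\alpha v\|_{L^p})_{|\alpha|\le n}$. On $\T^d$ we also use $\|v\|_{H^n}=\|(1-\Delta)^{n/2}v\|_{L^2}$.
\end{definition}

Each time-space norm dominates the $L^1$ norm. Counting derivatives gives
\begin{equation}\label{eq:norms}
\|v\|_{W^{n,p}}\le(d+1)^n\|v\|_{H^n}\quad(p\le2),\qquad \|v\|_{H^n}\le(d+1)^{n/2}\|v\|_{W^{n,\infty}}.
\end{equation}

Let $Q(\tau,\lambda)=\tau^N+\sum_{j<N}q_j(\lambda)\tau^j$, where the $q_j$ are complex polynomials of maximal degree $D\ge1$. We consider the Cauchy problem
\begin{equation}\label{eq:pde}
Q(\partial_t,-\Delta)u=0\ \text{ on }(0,1)\times\T^d,\qquad \partial_t^ju(0)=g_j\quad(0\le j<N),
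\end{equation}
with data in
\[
\mathcal G_{r,d,B}=\{g=(g_0,\dots,g_{N-1}):\|g_j\|_{W^{r,\infty}(\T^d)}\le B\text{ for all }j\},\qquad r\in\N,\ B\ge1.
\]

\begin{definition}\label{def:parabolic}
We call $Q$ \emph{well posed} if it satisfies Petrovskii's condition: $\Re\tau\le C$ whenever $\lambda\ge0$ and $Q(\tau,\lambda)=0$. We call it \emph{parabolic} if these roots also satisfy $|\Im\tau|\le C(1+|\Re\tau|)$.
\end{definition}

The heat, biharmonic, Ginzburg--Landau and strongly damped wave symbols
\[
\tau+\lambda,\qquad \tau+\lambda^2,\qquad \tau+(1+\ii a)\lambda\ \ (a\in\R),\qquad \tau^2+\lambda\tau+\lambda
\]
are parabolic. The wave, Klein--Gordon, telegraph, plate and Schr\"odinger symbols
\[
\tau^2+\lambda,\qquad\tau^2+\lambda+1,\qquad\tau^2+\tau+\lambda,\qquad\tau^2+\lambda^2,\qquad\tau+\ii\lambda
\]
are well posed and not parabolic.

Let $m_j(\cdot,\lambda)$ solve $Q(\partial_t,\lambda)m_j=0$ with $\partial_t^lm_j(0,\lambda)=\delta_{jl}$ for $l<N$. These functions are entire in $\lambda$, and the solution of \eqref{eq:pde} is $u(t)=\sum_jm_j(t,-\Delta)g_j$. We write $m=m_{N-1}$. Its Laplace transform in $t$ is $1/Q$.

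\begin{lemma}\label{lem:sector}
Let $Q$ be well posed and put $b_l=D(N-1+l)$. For $t\in[0,1]$, $\lambda\ge0$ and $l\in\N_0$ we have $|m(t,\lambda)|\le C$ and
\begin{equation}\label{eq:growth}
|\partial_t^lm_j(t,\lambda)|\le C_l(1+|\lambda|)^{b_l}.
\end{equation}
If $Q$ is parabolic, there are $\theta\in(0,\pi/2)$ and $\beta_0\ge1$ such that \eqref{eq:growth} holds whenever $1+\lambda\in\Sigma_\theta$, and
\begin{equation}\label{eq:resolvent}
|Q(z,\lambda)|\ge C^{-1}(\Re z+\lambda^D)\qquad\text{for }\Re z\ge\beta_0,\ \lambda\ge0.
\end{equation}
\end{lemma}

\begin{proof}
See Appendix \ref{app:sector}.
\end{proof}

Let $\mathcal M$ be the set of functions $F(\lambda)=\int_{[0,\infty)}e^{-s\lambda}\,d\nu(s)$, $\lambda\ge0$, where $\nu$ is a complex measure. With $\|F\|_{\mathcal M}$ equal to the total variation of $\nu$, it is a Banach algebra. The operator $e^{s\Delta}$ averages translates against a probability measure. Hence, in every dimension, $F(-\Delta)$ integrates translates against a measure of total variation at most $\|F\|_{\mathcal M}$.

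\begin{lemma}\label{lem:laplace}
Let $\theta\in(0,\pi/2)$, and let $F$ be entire with $|F(\lambda)|\le C_0(1+|\lambda|)^b$ for $1+\lambda\in\Sigma_\theta$. There is $c=c(\theta,b,C_0)$ such that for each $h\in(0,1/2]$ some $F_h\in\mathcal M$ satisfies
\[
\|F_h\|_{\mathcal M}\le h^{-c},\qquad \sup_{\lambda\ge0}\big|F(\lambda)e^{-h(1+\lambda)}-F_h(\lambda)\big|\le h.
\]
If the values of $F$ depend continuously on a real parameter, with $\theta,b,C_0$ fixed, then so does $F_h\in\mathcal M$.
\end{lemma}

\begin{proof}
See Appendix \ref{app:laplace}.
\end{proof}

The last lemma of this section extracts one and the same multiplier, up to conjugation, from every non-parabolic equation.

\begin{lemma}[Talbot effect]\label{lem:talbot}
Let $Q$ be well posed and not parabolic. There are $\sigma\in\{\ii,-\ii\}$ and integers $A,b\ge2$ with the following property. For every large integer $R$, with $K=R^A$ and $H=R^{A-1}$, there is a step function $w$ on $(0,1)$ such that $|w|\le R^b$ and
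\[
\Big|\int_0^1w(t)\,m\big(t,4\pi^2(K^2+H^2\mu)\big)\,dt-\sigma^\mu\Big|\le\frac{C(1+\mu)^b}{R}\qquad\text{for all }\mu\in\N_0.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:talbot}.
\end{proof}

\section{Neural networks and Boolean circuits}\label{sec:network}

\begin{definition}
An \emph{ordinary network} $\Phi$ is a finite sequence of affine maps. Its realization $\mathrm R(\Phi)$ is their composition, with $\rho_3$ applied componentwise after each map but the last. A \emph{network over $g$} may also contain data neurons in any hidden layer. A data neuron applies one of the functions $\Re g_j$, $\Im g_j$ to $d$ affine functions of the preceding layer.

The \emph{size} of $\Phi$ on a box is the least integer $S\ge2$ such that $\Phi$ has at most $S$ neurons (inputs included) and at most $S$ nonzero weights, and such that all weights, and all neuron values on the box, have modulus at most $2^S$. The box is $[0,1]^{d+1}$ for solutions and $[0,2]^d$ for data.
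\end{definition}

\begin{definition}
A family of data $(g^d)_{d\ge2}$ is \emph{$(r,n)$-admissible} if there is $a>0$ such that $g^d\in\mathcal G_{r,d,d^a}$ and, for every $\epsilon\in(0,1/2)$, each $g^d_j$ is within $\epsilon$ in $W^{n,\infty}((0,2)^d)$ of an ordinary network of size at most $(d/\epsilon)^a$.
\end{definition}

\begin{lemma}\label{lem:blocks}
The identity on $\R$ and the product on $\R^2$ are realized by ordinary networks. For each $r\in\N$, so is a nondecreasing function $\chi\in C^r(\R)$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.
\end{lemma}

\begin{proof}
We have $x^3=\rho_3(x)-\rho_3(-x)$. The translates of $x^3$ span all cubic polynomials, and $4xy=(x+y)^2-(x-y)^2$. For $\chi$ take
\[
\chi(x)=\frac1{(3r)!}\sum_{j=0}^{3r}(-1)^j\binom{3r}{j}\rho_3(3rx-j)^r,
\]
the distribution function of the mean of $3r$ independent uniform variables on $[0,1]$.
\end{proof}

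We always take $\chi$ as smooth as needed. The integer translates of $\phi(x)=\chi(x+1)-\chi(x)$ form a partition of unity, and $\phi$ is supported in $[-1,1]$. Consider a computation with $S$ steps, each a sum, a product, a constant or an application of $\chi$ or of a data function, in which all values are bounded by $2^S$. By Lemma \ref{lem:blocks} it is a network over $g$ of size $(dS)^C$, with identity networks carrying values between layers. We use this without further comment.

Boolean circuits consist of NAND gates and constants. A \emph{circuit over} a map $\sF:\{0,1\}^\ell\to\{0,1\}^\ell$ may also contain gates that evaluate $\sF$. A circuit \emph{inverts $\sF$ with probability $\delta$} if, for uniformly random $z$, it maps $\sF(z)$ to a preimage of $\sF(z)$ with probability at least $\delta$.

\begin{definition}[see \cite{Go}]
Maps $\sF_\ell:\{0,1\}^\ell\to\{0,1\}^\ell$, $\ell\in\N$, form a \emph{one-way function} if they have circuits of size polynomial in $\ell$ and if, for every $a$ and all large $\ell$, no circuit of size $\ell^a$ inverts $\sF_\ell$ with probability $\ell^{-a}$.
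\end{definition}

The existence of one-way functions is a standard but unproved hypothesis. Its black-box counterpart is a theorem.

\begin{lemma}[Gennaro, Gertner, Katz and Trevisan \cite{GGKT}]\label{lem:ggkt}
For every large $\ell$ there is a permutation $\sF$ of $\{0,1\}^\ell$ such that no circuit over $\sF$ of size at most $2^{\ell/5}$ inverts $\sF$ with probability greater than $2^{-\ell/5}$.
\end{lemma}

\begin{lemma}\label{lem:simulate}
Let $g\in\mathcal G_{1,d,1}$. Suppose that, for every $j$, the value of $g$ at a point with $j$-bit dyadic coordinates can be computed to accuracy $2^{-j}$ by a circuit over $\sF$ of size $(dj)^C$. Let $\Phi$ be a network over $g$ of size $S$. Then a circuit over $\sF$ of size $(Sj)^{C'}$ computes $\mathrm R(\Phi)$ at any point of $[0,1]^{d+1}$ to accuracy $2^{-j}$, given the coordinates of the point to $C'S^2+j$ bits.
\end{lemma}

\begin{proof}
Round all weights and intermediate results to multiples of $2^{-C'S^2-j}$. The exact arguments of all neurons are at most $2^{CS}$ in modulus. Within distance one of them, $\rho_3$ and the data functions are $2^{CS}$-Lipschitz. So each layer multiplies the error by at most $2^{CS}$ and adds at most $2^{CS}$ rounding units. There are at most $S$ layers, so a large $C'$ gives the stated accuracy. Arithmetic on numbers of this length has circuits of polynomial size.
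\end{proof}

\section{Approximation of solutions with deep ReCU neural networks}\label{sec:main}

We begin with the parabolic case and use Maurey's argument \cite{Pi} in the following form. Let $v=\int v_\omega\,d\nu(\omega)$ in a Hilbert space, where $\|v_\omega\|\le1$ and $\nu$ has total variation $V>0$. For each $J\in\N$ there are points $\omega_i$ and coefficients $a_i$ with $|a_i|=V/J$ such that
\begin{equation}\label{eq:maurey}
\Big\|v-\sum_{i=1}^Ja_iv_{\omega_i}\Big\|\le V/\sqrt J.
\end{equation}
To see this, sample the $\omega_i$ independently from $|\nu|/V$ and compute the variance.

\begin{lemma}\label{lem:translates}
Let $F$ be as in Lemma \ref{lem:laplace}, $v\in H^{n+2b+2}(\T^d)$ and $\epsilon\in(0,1/2]$. There are at most $\epsilon^{-c}$ points $y_i\in[0,1)^d$ and coefficients with $\sum_i|a_i|\le\epsilon^{-c}$ such that
\[
\Big\|F(-\Delta)v-\sum_ia_iv(\cdot+y_i)\Big\|_{H^n}\le\epsilon\|v\|_{H^{n+2b+2}}.
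\]
\end{lemma}

\begin{proof}
Lemma \ref{lem:laplace} gives $|F(\lambda)-F_h(\lambda)|\le Ch(1+\lambda)^{b+1}$ for $\lambda\ge0$. Take $h=\epsilon/(2C)$ and use Parseval's identity. Then apply \eqref{eq:maurey} in $H^n$ to $F_h(-\Delta)v$, with $J=\lceil4h^{-2c}\epsilon^{-2}\rceil$.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $Q$ be parabolic, $k,n\in\N_0$, $1\le p\le2$, $1\le q\le\infty$ and $r=n+2b_{k+1}+2$. For $g\in\mathcal G_{r,d,B}$ and $\epsilon\in(0,1/2)$ there is a network $\Phi$ over $g$ of size at most $(dB/\epsilon)^c$ such that
\[
\|u-\mathrm R(\Phi)\|_{W^{n,p}_{k,q}}\le\epsilon.
\]
It has the form $\mathrm R(\Phi)(t,x)=\sum_ia_i(t)g_{j_i}(x+y_i)$, with $y_i\in[0,1)^d$ and $\sum_i\|a_i\|_{W^{k,\infty}(\R)}\le(dB/\epsilon)^c$.
\end{lemma}

\begin{proof}
Put $B'=\max_j\|g_j\|_{H^r}$. By \eqref{eq:growth}, the norm of $u$ in $C^{k+1}([0,1],H^n)$ is at most $CB'$. As in \cite{AG}, but in the time variable only, we glue Taylor polynomials:
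\[
u_J(t)=\sum_{i=0}^J\phi(Jt-i)\sum_{l\le k}\frac{(t-i/J)^l}{l!}\,\partial_t^lu(i/J),\qquad J\ge2.
\]
At most two values of $i$ contribute at each time. Taylor's formula and the product rule show that $u-u_J$ has norm at most $CB'/J$ in $C^k([0,1],H^n)$.

By Lemma \ref{lem:sector}, the multipliers $\partial_t^lm_j(i/J,\cdot)$ with $l\le k$ satisfy the hypothesis of Lemma \ref{lem:laplace} with uniform constants. Lemma \ref{lem:translates} replaces each $\partial_t^lu(i/J)$, up to an error $CB'J^{-k-1}$ in $H^n$, by a combination of translates of the $g_j$. The number of terms and the sum of the moduli of the coefficients are at most $J^c$. This changes $u_J$ by at most $CB'/J$ in $C^k([0,1],H^n)$. By \eqref{eq:norms}, it suffices to take $J$ of order $(d+1)^{n+r/2}B/\epsilon$.
\end{proof}

Next we add a nonlinearity. Let $Q$ be parabolic, let $P$ be a polynomial of degree less than $D$, and let $f:\C\to\C$ be bounded and Lipschitz. Consider
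\begin{equation}\label{eq:semilinear}
Q(\partial_t,-\Delta)u=P(-\Delta)f(u),\qquad\partial_t^ju(0)=g_j\quad(0\le j<N).
\end{equation}
This includes $\partial_tu+\Delta^2u=\Delta f(u)$, $\partial_tu+(1+\Delta)^2u=f(u)$ and $\partial_tu=(1+\ii a)\Delta u+f(u)$. By its solution we mean the function $u\in L^2((0,1)\times\T^d)$ with
\[
u=u^0+\mathcal Kf(u),\qquad \mathcal Kv(t)=\int_0^tP(-\Delta)m(s,-\Delta)v(t-s)\,ds,
\]
where $u^0$ solves \eqref{eq:pde} and $\mathcal K$ is defined on each Fourier coefficient. Existence and uniqueness are part of the next proof.

\begin{lemma}\label{lem:semilinear}
Let $r=2b_1+2$, $g\in\mathcal G_{r,d,B}$ and $\epsilon\in(0,1/2)$. There is a network $\Phi$ over $g$ of size at most $(dB/\epsilon)^c$ that is within $\epsilon$ of the solution of \eqref{eq:semilinear} in $L^2((0,1)^{d+1})$. Its data neurons are evaluated at points $x+y_i$ with $y_i\in[0,1)^d$. Its output is a $(dB/\epsilon)^c$-Lipschitz function of their values, for the maximum norm.
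\end{lemma}

\begin{proof}
\textbf{Step 1 (The nonlinearity):}
For $\eta\in(0,1/2)$ let $\tilde f(z)=f(z)\min\{1,\max\{0,2-\eta|z|\}\}$ and
\[
f_\eta(z)=\sum_{a\in\Z^2}\tilde f(\eta a)\,\phi(z_1/\eta-a_1)\,\phi(z_2/\eta-a_2).
\]
This sum has $O(\eta^{-4})$ nonzero terms, and $|f_\eta(z)-f(z)|\le C\eta(1+|z|)$. The supremum norms and Lipschitz constants of $f$ and of all $f_\eta$ are bounded by a constant $L\ge1$.

\textbf{Step 2 (The operator $\mathcal K$):}
Equip $L^2((0,1)\times\T^d)$ with the norm $\|v\|=\|e^{-\beta t}v\|_{L^2}$, where $\beta\ge\beta_0$, and extend functions by zero to $t\le0$. The translations $v\mapsto v(\cdot-s,\cdot+y)$ with $s\in[0,1]$ have norm at most one. By \eqref{eq:resolvent},
\begin{equation}\label{eq:symbol}
|P(\lambda)/Q(z,\lambda)|\le C/(\beta^{1/D}+\lambda)\qquad\text{for }\Re z=\beta,\ \lambda\ge0.
\end{equation}
Plancherel's theorem therefore lets us fix $\beta$ so that $L\|\mathcal K\|\le1/16$. The contraction principle gives a unique solution, and $\|u-u^0\|\le1/16$.

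We claim that for every $v$ and every $\delta\in(0,1/2]$ there is a linear combination $\mathcal A$ of translations with $\|\mathcal Kv-\mathcal Av\|\le\delta\|v\|$, whose number of terms and sum of moduli of coefficients are at most $\delta^{-c_0}$. Indeed, \eqref{eq:symbol} gives $\|\mathcal K-\mathcal Ke^{-h(1-\Delta)}\|\le Ch$. Apply Lemma \ref{lem:laplace} to $P(\cdot)m(s,\cdot)$ and integrate over $s\in[0,1]$. This shows that $\mathcal Ke^{-h(1-\Delta)}$ is within $h$ in operator norm of an integral of translations of total variation at most $h^{-c}$. Now take $h$ proportional to $\delta$ and use \eqref{eq:maurey}.

\textbf{Step 3 (Multilevel iteration):}
Fix $J\in\N$ and put $\Psi(v)=\chi(t/\eta^2)f_\eta(v)$. Then $\|\Psi(u)-f(u)\|\le C\eta(1+\|u\|)$, and $\|u\|\le(dB)^C$. So we can choose $\eta\le2^{-J-3}$ with $1/\eta\le(dB)^C2^J$ and $\|\Psi(u)-f(u)\|\le L2^{-J}$. Let $U_0$ be the approximation of $u^0$ to accuracy $\eta$ from Lemma \ref{lem:linear}. Then $\|U_0-u\|\le1$.

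Let $j<J$, and suppose that $\|U_l-u\|\le2^{-l}$ for $l\le j$. Put $V_l=\Psi(U_l)$ and $V_{-1}=0$. Then
\[
\|V_l-f(u)\|\le2L\,2^{-l},\qquad\|V_l-V_{l-1}\|\le6L\,2^{-l}.
\]
Take $\mathcal A_{j,l}$ from Step 2, for $v=V_l-V_{l-1}$ and $\delta=4^{l-j}/(48L)$, and define
\[
U_{j+1}=U_0+\sum_{l=0}^j\mathcal A_{j,l}(V_l-V_{l-1}).
\]
Telescoping gives
\[
\|U_{j+1}-u\|\le\eta+\|\mathcal K\|\,\|V_j-f(u)\|+\frac18\sum_{l=0}^j4^{l-j}2^{-l}\le\Big(\frac18+\frac18+\frac14\Big)2^{-j},
\]
which continues the induction. The least $J$ with $e^\beta2^{-J}\le\epsilon$ gives the required accuracy.

\textbf{Step 4 (Size):}
The formulas for $V_l$ vanish for $t\le0$, so each translation is an ordinary shift of the input. We reduce accumulated spatial shifts modulo $\Z^d$. Let $n_j$ count the copies of $U_0$ and of $\Psi$ in the expanded formula for $U_j$. Then $n_{-1}=0$, $n_0=1$ and
\[
n_{j+1}\le1+C\sum_{l=0}^j4^{c_0(j-l)}(n_l+n_{l-1}+2).
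\]
By induction $n_j\le C_1^j$, for any large constant $C_1$. The same recursion bounds the Lipschitz constant of $U_j$ as a function of the values of the copies of $U_0$. All intermediate values are at most $(dB/\epsilon)^c$. Since $C_1^J\le\epsilon^{-c}$, the claims follow from Lemma \ref{lem:linear}.
\end{proof}

We turn to non-parabolic equations. The first lemma is a standard hashing argument in the spirit of \cite{IL}. It makes an arbitrary map injective on a sizeable set.

\begin{lemma}\label{lem:hash}
For every $\sF:\{0,1\}^\ell\to\{0,1\}^\ell$ there are a map $\sE:\{0,1\}^\ell\to\{0,1\}^{\ell+6}$, computed by a circuit over $\sF$ of size $C\ell^2$, and a set $Z\subset\{0,1\}^\ell$ with the following properties.
\begin{enumerate}[(i)]
\item $|Z|\ge2^\ell/(2\ell+2)$, and each $z\in Z$ is the only preimage of $\sE(z)$.
\item If a circuit over $\sF$ of size $S$ maps $\sE(z)$ to $z$ for at least half of the $z\in Z$, then one of size $S+C\ell^2$ inverts $\sF$ with probability $1/(32(\ell+1))$.
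\end{enumerate}
\end{lemma}

\begin{proof}
For some $i\in\{0,\dots,\ell\}$, the set $Z_0=\{z:2^i\le|\sF^{-1}(\sF(z))|<2^{i+1}\}$ has at least $2^\ell/(\ell+1)$ elements. Put $\sE(z)=(M_1\sF(z),M_2z)$, where $M_1,M_2$ are independent uniformly random matrices over $\mathbb F_2$ with $\ell-i+3$ and $i+3$ rows. A given $z\in Z_0$ shares its image with another point with probability at most
\[
2^{i+1}2^{-i-3}+2^\ell2^{-\ell-6}<1/2.
\]
So some choice of $M_1,M_2$ gives (i) with $Z\subset Z_0$.

For (ii), on input $\sF(z)$ run the given circuit on $(M_1\sF(z),v)$, with $v$ uniform in $\{0,1\}^{i+3}$. If $z'\in Z$ is recovered by the circuit, then the event $\{\sF(z)=\sF(z'),\ v=M_2z'\}$ implies success. It has probability at least $2^{-\ell-3}$. By (i) these events are disjoint, and there are at least $2^\ell/(4\ell+4)$ of them. Finally, fix the best $v$.
\end{proof}

The next lemma contains the main step of the lower bound.

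\begin{lemma}\label{lem:reduction}
Let $Q$ be well posed and not parabolic, and let $r\in\N$. There is $c>0$ such that the following holds for all large $d$, with $\ell=\lfloor(d-7)/2\rfloor$. For every $\sF:\{0,1\}^\ell\to\{0,1\}^\ell$ there is $g=(0,\dots,0,g_{N-1})\in\mathcal G_{r,d,1}$ with two properties.
\begin{enumerate}[(i)]
\item If $\sF$ has a circuit of size $S_0$, then $g_{N-1}$ is exactly realized on $[0,2]^d$ by an ordinary network of size at most $(dS_0)^c$.
\item If a network over $g$ of size $S$ is within $d^{-c}$ of the solution of \eqref{eq:pde} in $L^1((0,1)^{d+1})$, then a circuit over $\sF$ of size at most $(dS)^c$ inverts $\sF$ with probability $1/(32(\ell+1))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $M=2\ell+6$. We may assume $d=M+1$. Otherwise there is one more variable, on which $g$ will not depend, and we fix it at a value that does not increase the error. Write the space variable as $(x_0,x)\in\T\times\T^M$. Take $\sigma,A,b$ from Lemma \ref{lem:talbot} and $\sE,Z$ from Lemma \ref{lem:hash}. We may increase $r$, and assume $r\ge2b$. Put $\eta=1/(512(\ell+1)^2)$.

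\textbf{Step 1 (The initial datum):}
Let $h=1/(16M)$. From scaled translates of $\chi$ we build two $C^r$ functions with values in $[0,1]$, whose derivatives of order $j\le r$ are bounded by $(CM)^j$.
\begin{itemize}
\item The function $\psi$ has period $1$. It equals $0$ on $[h,\frac12-h]$ and $1$ on $[\frac12+h,1-h]$.
\item The function $\vartheta$ has period $\frac12$. It equals $0$ on $[-h,h]$ and $1$ on $[2h,\frac12-2h]$.
\end{itemize}
The first Fourier coefficient of $\psi$ satisfies $|\hat\psi(1)|\ge1/\pi-4h\ge1/4$.

For $\bb=(z,v)\in\{0,1\}^\ell\times\{0,1\}^{\ell+6}$ put $\varphi(\bb)=\sigma^{|\bb|}(-1)^{v\cdot\sE(z)}$. With $\Theta(x)=\prod_i\vartheta(x_i)$, define $G$ on $\T^M$ by
\[
G(x+\bb/2)=\Theta(x)\varphi(\bb),\qquad x\in[0,\tfrac12)^M,\ \bb\in\{0,1\}^M.
\]
Since $\Theta$ vanishes near the boundaries of these cells, $G\in C^r$ and $|D^\alpha G|\le(CM)^{|\alpha|}$. In particular $\|G\|_{H^{2b}}\le d^C$. Let $R=d^{c_1}$, where the integer $c_1$ is fixed in Step 3, and let $K=R^A$, $H=R^{A-1}$. Set
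\[
g_{N-1}(x_0,x)=a_0\,\psi(Kx_0)\,G(Hx),\qquad a_0=(CMK)^{-r}.
\]
With a large integer $C$, this gives $g\in\mathcal G_{r,d,1}$. The functions $\psi$ and $\vartheta$ are piecewise polynomials with rational coefficients, so Lemma \ref{lem:simulate} applies to $g$.

To prove (i), note that $\Re\varphi$ and $\Im\varphi$ are differences of outputs of a circuit of size $(dS_0)^C$. Replace each NAND gate by $(s,s')\mapsto1-ss'$, which maps $[0,1]^2$ into $[0,1]$. Feed in the numbers $\psi(Hx_i)$, and multiply the result by $a_0\psi(Kx_0)\Theta(Hx)$. Wherever $\Theta(Hx)\neq0$, the inputs are exactly the bits of the cell containing $Hx$, so the result is $g_{N-1}$. On $[0,2]$, each univariate function used is a combination of $O(K)$ scaled translates of $\chi$. This proves (i).

\textbf{Step 2 (A Walsh--Hadamard transform):}
Let $\mathcal T$ be the Fourier multiplier $\sigma^{|\xi|^2}$ on $\T^M$. For $j\in\Z$ we have $\sigma^{j^2}=\frac{1+\sigma}2\big(1-\sigma(-1)^j\big)$, and $(-1)^j$ is the multiplier of the translation by $1/2$. Hence, for $x\in[0,\frac12)^M$ and $\bc\in\{0,1\}^M$,
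\[
\mathcal TG(x+\bc/2)=\Theta(x)\Big(\frac{1+\sigma}2\Big)^M\sum_{\bb}(-\sigma)^{|\bb\oplus\bc|}\varphi(\bb).
\]
Write $\bc=(a,y)\in\{0,1\}^\ell\times\{0,1\}^{\ell+6}$. We use $|\bb\oplus\bc|=|\bb|+|\bc|-2\,\bb\cdot\bc$ and sum over $v$ to obtain
\begin{equation}\label{eq:walsh}
\mathcal TG(x+\bc/2)=8\,\Theta(x)\,\sigma^{\ell+3-|\bc|}\sum_{z:\,\sE(z)=y}(-1)^{a\cdot z}.
\end{equation}

\textbf{Step 3 (Reading the transform from the network):}
Let $U$ be the realization in (ii). With $w$ from Lemma \ref{lem:talbot}, put
\[
\Xi(t,x_0)=\frac{w(t)e^{-2\pi\ii Kx_0}}{a_0\hat\psi(1)},\qquad\text{so that }|\Xi|\le4R^b/a_0.
\]
Since $u(t)=m(t,-\Delta)g_{N-1}$, we have
\[
\int_0^1\!\!\int_0^1\Xi\,u\,dt\,dx_0=\sum_{\xi\in\Z^M}\hat G(\xi)e^{2\pi\ii H\xi\cdot x}\int_0^1w(t)\,m\big(t,4\pi^2(K^2+H^2|\xi|^2)\big)\,dt.
\]
By Lemma \ref{lem:talbot}, this function is within $C\|G\|_{H^{2b}}/R$ of $\mathcal TG(H\,\cdot)$ in $L^2(\T^M)$. As $G$ does not depend on $R$, we can fix $c_1$ so that this error is at most $\eta/3$.

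Draw $J$ independent uniform points $(t_j,s_j)\in(0,1)^2$ and put
\[
V(x)=\frac1J\sum_{j=1}^J\Xi(t_j,s_j)\,U(t_j,s_j,x).
\]
Split $U=u+(U-u)$. For the first term we compute the variance, using $\|u\|_{L^2}\le Ca_0$ from Lemma \ref{lem:sector}. For the second we use the triangle inequality. This gives
\[
\mathbb E\,\|V-\mathcal TG(H\,\cdot)\|_{L^1((0,1)^M)}\le\frac\eta3+\frac{CR^b}{\sqrt J}+\frac{4R^b}{a_0}\,d^{-c}.
\]
The numbers $R$, $1/a_0$ and $1/\eta$ are bounded by fixed powers of $d$. So the right side is at most $\eta$ for some $J\le d^C$ and all large $c$. Fix sample points for which the error is at most $\eta$.

\textbf{Step 4 (Inversion):}
A uniform point of $[0,1)^M$ has the form $(e+x+\bc/2)/H$, where $e\in\{0,\dots,H-1\}^M$, $x\in[0,\frac12)^M$ and $\bc\in\{0,1\}^M$ are independent and uniform. We have $\Theta(x)=1$ with probability at least $1-8hM=1/2$. So we can fix $e$ and $x$ with $\Theta(x)=1$ such that, by \eqref{eq:walsh}, the function
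\[
Y(\bc)=\Re\Big(\sigma^{|\bc|-\ell-3}\,V\big((e+x+\bc/2)/H\big)\Big)
\]
satisfies
\begin{equation}\label{eq:average}
\mathbb E_{a,y}\Big|Y(a,y)-8\sum_{z:\,\sE(z)=y}(-1)^{a\cdot z}\Big|\le2\eta.
\end{equation}
Each coordinate at which $U$ is evaluated is constant or is determined by one bit of $\bc$. By Lemma \ref{lem:simulate}, a circuit over $\sF$ of size $(dS)^C$ computes $Y$ to accuracy $1$. Let $\mathsf D(a,y)$ be $1$ if the computed value is negative, and $0$ otherwise.

If $z\in Z$ and $\mathsf D(a,\sE(z))\not\equiv a\cdot z\pmod 2$, then the integrand in \eqref{eq:average} is at least $1$ at $(a,\sE(z))$. For uniform $a\in\{0,1\}^\ell$ and $z\in Z$, this has probability at most
\[
2\eta\,2^{\ell+6}/|Z|\le256(\ell+1)\eta=\frac1{2(\ell+1)}.
\]
Let $e_1,\dots,e_\ell$ be the unit vectors. A union bound over $a,a\oplus e_1,\dots,a\oplus e_\ell$ shows that, with probability at least $1/2$,
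\[
z_i=\mathsf D(a,\sE(z))\oplus\mathsf D(a\oplus e_i,\sE(z))\qquad\text{for all }i.
\]
Fixing the best $a$, we obtain a circuit that recovers at least half of $Z$. Lemma \ref{lem:hash} now gives (ii).
\end{proof}

We can now state the dichotomy.

\begin{theorem}\label{thm:main}
Let $Q$ be well posed, $k,n\in\N_0$, $1\le p\le2$ and $1\le q\le\infty$. Unless stated otherwise, the error of a network $\Phi$ is $\|u-\mathrm R(\Phi)\|_{W^{n,p}_{k,q}}$, where $u$ solves \eqref{eq:pde}.
\begin{enumerate}[(i)]
\item Let $Q$ be parabolic. There are $r\in\N$ and $c>0$ such that, for all $d\ge2$, $B\ge1$, $g\in\mathcal G_{r,d,B}$ and $\epsilon\in(0,1/2)$, some network over $g$ of size at most $(dB/\epsilon)^c$ has error at most $\epsilon$. For every $(r,n)$-admissible family there is $c'>0$ such that ordinary networks of size at most $(d/\epsilon)^{c'}$ achieve this error. Both statements also hold for \eqref{eq:semilinear}, with the error measured in $L^2((0,1)^{d+1})$.

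\item Let $Q$ not be parabolic. For every $r\in\N$ there is $c>0$ with the following property. For all large $d$ there is $g\in\mathcal G_{r,d,1}$ such that every network over $g$ with error at most $d^{-c}$ has size at least $2^{d/c}$.

\item Let $Q$ not be parabolic, and assume that one-way functions exist. For every $r\in\N$ there are $c>0$ and data $g^d\in\mathcal G_{r,d,1}$, exactly realized on $[0,2]^d$ by ordinary networks of size at most $d^c$, such that the least size of a network with error at most $d^{-c}$ grows faster than every power of $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
For networks over $g$, part (i) consists of Lemmas \ref{lem:linear} and \ref{lem:semilinear}. For an admissible family, apply these lemmas with accuracy $\epsilon/2$. All data neurons are evaluated in $(0,2)^d$. Replace each of them by an ordinary network of accuracy $\delta$ in $W^{n,\infty}((0,2)^d)$. By the last assertions of the two lemmas, the error changes by at most $(d/\epsilon)^{c''}\delta$, where $c''$ depends on the family. Take $\delta=\frac\epsilon2(\epsilon/d)^{c''}$.

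The error dominates the $L^1$ error, so Lemma \ref{lem:reduction} applies in (ii) and (iii). For (ii), take $\sF$ from Lemma \ref{lem:ggkt}. For large $\ell$ we have $1/(32(\ell+1))>2^{-\ell/5}$, so the size $S$ must satisfy $(dS)^c>2^{\ell/5}$. Enlarging $c$ gives the claim.

For (iii), take $\sF=\sF_\ell$ from a one-way function, and zero data for the finitely many small $d$. By Lemma \ref{lem:reduction}(i), the data are ordinary networks of polynomial size. Suppose that, for some $a$ and infinitely many $d$, a network of size $d^a$ has error at most $d^{-c}$. In the circuits of Lemma \ref{lem:reduction}(ii), replace each gate for $\sF_\ell$ by its circuit of polynomial size. The resulting circuits have polynomial size and invert $\sF_\ell$ with probability $1/(32(\ell+1))$ for infinitely many $\ell$. This is a contradiction.
\end{proof}

\begin{remark}
By linearity, one of $\Re g$ and $\Im g$ is already hard, so real data suffice in (ii) and (iii). The activation function of the approximating network enters the lower bounds only through Lemma \ref{lem:simulate}. They therefore hold for ReLU and $\tanh$ networks as well. Part (iii) is the only conditional statement, and we do not prove an unconditional lower bound for data that are ordinary networks of polynomial size. We have not optimized the exponents.
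\end{remark}

\begin{thebibliography}{99}
\bibitem{AA} S.~Aaronson and A.~Ambainis. Forrelation: a problem that optimally separates quantum from classical computing. \emph{SIAM J. Comput.}, 47, 2018.
\bibitem{AG} A.~Abdeljawad and P.~Grohs. Approximations with deep neural networks in Sobolev time-space. arXiv:2101.06115.
\bibitem{AJKP} J.~Ackermann, A.~Jentzen, B.~Kuckuck, and J.~L. Padgett. Deep neural networks with ReLU, leaky ReLU, and softplus activation provably overcome the curse of dimensionality for space-time solutions of semilinear partial differential equations. arXiv:2406.10876.
\bibitem{BBKSW} R.~Babbush, D.~W. Berry, R.~Kothari, R.~D. Somma, and N.~Wiebe. Exponential quantum speedup in simulating coupled classical oscillators. \emph{Phys. Rev. X}, 13, 2023.
\bibitem{BK} M.~V. Berry and S.~Klein. Integer, fractional and fractal Talbot effects. \emph{J. Mod. Opt.}, 43, 1996.
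\bibitem{DM} T.~De~Ryck and S.~Mishra. Generic bounds on the approximation error for physics-informed (and) operator learning. arXiv:2205.11393.
\bibitem{EHJK} W.~E, M.~Hutzenthaler, A.~Jentzen, and T.~Kruse. Multilevel Picard iterations for solving smooth semilinear parabolic heat equations. arXiv:1607.03295.
\bibitem{GD} X.~Gao and L.-M. Duan. Efficient representation of quantum many-body states with deep neural networks. \emph{Nat. Commun.}, 8, 2017.
\bibitem{GGKT} R.~Gennaro, Y.~Gertner, J.~Katz, and L.~Trevisan. Bounds on the efficiency of generic cryptographic constructions. \emph{SIAM J. Comput.}, 35, 2005.
\bibitem{Go} O.~Goldreich. \emph{Foundations of Cryptography: Basic Tools}. Cambridge University Press, 2001.
\bibitem{GH} P.~Grohs and L.~Herrmann. Deep neural network approximation for high-dimensional parabolic Hamilton--Jacobi--Bellman equations. arXiv:2103.05744.
\bibitem{GHJW} P.~Grohs, F.~Hornung, A.~Jentzen, and P.~von Wurstemberger. A proof that artificial neural networks overcome the curse of dimensionality in the numerical approximation of Black--Scholes partial differential equations. \emph{Mem. Amer. Math. Soc.}, 284, 2023.
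\bibitem{HT} P.~Henry-Labord\`ere and N.~Touzi. Branching diffusion representation for nonlinear Cauchy problems and Monte Carlo approximation. \emph{Ann. Appl. Probab.}, 31, 2021.
\bibitem{HJS} F.~Hornung, A.~Jentzen, and D.~Salimova. Space-time deep neural network approximations for high-dimensional partial differential equations. arXiv:2006.02199.
\bibitem{HJKN} M.~Hutzenthaler, A.~Jentzen, T.~Kruse, and T.~A. Nguyen. A proof that rectified deep neural networks overcome the curse of dimensionality in the numerical approximation of semilinear heat equations. arXiv:1901.10854.
\bibitem{IL} R.~Impagliazzo and M.~Luby. One-way functions are essential for complexity based cryptography. In \emph{Proc. 30th FOCS}, 1989.
\bibitem{Mc} R.~L. McFarland. A family of difference sets in non-cyclic groups. \emph{J. Combin. Theory Ser. A}, 15, 1973.
\bibitem{MS} I.~Mukhammadiev and D.~Salimova. Residual neural networks overcome the curse of dimensionality for semilinear heat equations. arXiv:2609.03626.
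\bibitem{Pi} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{VRPS} G.~Vardi, D.~Reichman, T.~Pitassi, and O.~Shamir. Size and depth separation in approximating benign functions with neural networks. In \emph{Proc. COLT}, 2021.
\end{thebibliography}

\appendix

\section{Proofs of the lemmas in Section \ref{sec:prelim}}\label{app}

We use Puiseux's theorem at infinity. For large $|\lambda|$ with $|\arg\lambda|<\pi$, the roots $\tau_1,\dots,\tau_N$ of $Q(\cdot,\lambda)$ can be labelled so that each is identically zero or satisfies
\begin{equation}\label{eq:puiseux}
\tau_j(\lambda)=a_j\lambda^{\gamma_j}\big(1+O(|\lambda|^{-\delta})\big),\qquad a_j\ne0,\ \gamma_j\in\mathbb Q,
\end{equation}
for some $\delta>0$. A zero root is assigned $\gamma_j=-\infty$. If $Q$ is well posed, then $\Re a_j\le0$ whenever $\gamma_j>0$. By Definition \ref{def:parabolic}, it is parabolic if and only if $\Re a_j<0$ for all these $j$.

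Put $e_z(t)=e^{zt}$ for $t\ge0$ and $e_z(t)=0$ for $t<0$. Comparing Laplace transforms gives
\begin{equation}\label{eq:conv}
m(\cdot,\lambda)=e_{\tau_1}*\dots*e_{\tau_N}.
\end{equation}

\subsection{Proof of Lemma \ref{lem:sector}}\label{app:sector}

Suppose that all roots at $\lambda$ satisfy $\Re\tau_j\le C$. Then \eqref{eq:conv} gives $|m|\le C$ on $[0,1]$. Let $X$ be the companion matrix of $Q(\cdot,\lambda)$, so that $\|X\|\le C(1+|\lambda|)^D$. Newton's interpolation formula gives
\[
e^{tX}=\sum_{i=0}^{N-1}(e_{\tau_1}*\dots*e_{\tau_{i+1}})(t)\prod_{j\le i}(X-\tau_j).
\]
Since $\partial_t^lm_j$ is an entry of $X^le^{tX}$, we obtain \eqref{eq:growth}.

If $Q$ is parabolic, \eqref{eq:puiseux} shows that $\Re\tau_j\le C$ remains true for $1+\lambda\in\Sigma_\theta$ when $\theta$ is small. So \eqref{eq:growth} holds there. Finally let $\lambda\ge0$, and let $\beta=\Re z$ be large. Parabolicity gives $|z-\tau_j|\ge\beta-\Re\tau_j\ge C^{-1}(\beta+|\tau_j|)$. By Vieta's formulas,
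\[
\prod_j(\beta+|\tau_j|)\ge\beta^N+\sum_j|q_j(\lambda)|\ge C^{-1}(\beta+\lambda^D).
\]
This proves \eqref{eq:resolvent}.\qed

\subsection{Proof of Lemma \ref{lem:laplace}}\label{app:laplace}

Put $\mu=1+\lambda\ge1$. Cauchy's formula gives
\begin{equation}\label{eq:cauchy}
F(\lambda)e^{-h\mu}=\frac1{2\pi\ii\,\mu}\int_{\partial\Sigma_\theta}F(\zeta-1)e^{-h\zeta}\,\frac{\zeta}{\zeta-\mu}\,d\zeta.
\end{equation}
Here $\int|F(\zeta-1)e^{-h\zeta}|\,|d\zeta|\le Ch^{-b-1}$ and $\|1/\mu\|_{\mathcal M}=1$.

Write $\zeta=\varrho e^{\pm\ii\theta}$ and $v=\varrho/(\varrho+\mu)\in[0,1]$. As a function of $\lambda$, $v$ is the Laplace transform of $\varrho e^{-(\varrho+1)s}ds$, so $\|v\|_{\mathcal M}\le1$. We have
\[
\frac\zeta{\zeta-\mu}=\frac{e^{\pm\ii\theta}v}{z},\qquad z=ve^{\pm\ii\theta}-(1-v).
\]
The point $z$ lies on the chord from $-1$ to $e^{\pm\ii\theta}$, so $\sin(\theta/2)\le|z|\le1$. Summing a geometric series gives
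\[
\Big|\frac1z-\bar z\sum_{j<J}(1-z\bar z)^j\Big|\le\frac{\cos^{2J}(\theta/2)}{\sin(\theta/2)}.
\]
Since $\|z\|_{\mathcal M}\le3$ and $\|\bar z\|_{\mathcal M}\le3$, this approximation of $1/z$ has norm at most $10^J$. Define $F_h$ by inserting it in \eqref{eq:cauchy}. The integrand is continuous in $\varrho$ with values in $\mathcal M$, so $F_h\in\mathcal M$. Its uniform error is at most $Ch^{-b-1}\cos^{2J}(\theta/2)$, and its norm is at most $Ch^{-b-1}10^J$. Take $J=\lceil C\log(1/h)\rceil$. Continuity in a parameter follows by dominated convergence.\qed

\subsection{Proof of Lemma \ref{lem:talbot}}\label{app:talbot}

\textbf{Step 1 (A scale-invariant model):}
As $Q$ is not parabolic, some root has $\gamma_j>0$ and $\Re a_j=0$. Let $\gamma$ be the largest exponent of such a root. Call a root \emph{fast} if $\gamma_j>\gamma$, and \emph{slow} otherwise. Put $z_j=\lambda^{-\gamma}\tau_j$ for large real $\lambda$. After decreasing $\delta$, we have the following.
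\begin{itemize}
\item A fast root satisfies $|z_j|\ge C^{-1}\lambda^\delta$ and $\Re z_j\le-C^{-1}|z_j|$.
\item A slow root satisfies $z_j=\omega_j+O(\lambda^{-\delta})$ and $\Re z_j\le C\lambda^{-\gamma}$, with a constant $\omega_j$ such that $\Re\omega_j\le0$. One of these constants is $\ii\nu$, with $\nu\in\R\setminus\{0\}$.
\end{itemize}
Let $y$ be the convolution of the $e_{\omega_j}$ over the slow roots. Partial fractions give $y(s)=\sum_\omega p_\omega(s)e^{\omega s}$ for $s\ge0$. The sum runs over the distinct $\omega_j$, and each $p_\omega$ is a nonzero polynomial of degree less than $N$.

Let $1\le s\le\lambda^\gamma$. On $[0,s]$ we have $|y|+|y'|\le Cs^N$, and for slow roots $|e_{z_j}|\le C$ and $|e_{z_j}-e_{\omega_j}|\le Cs\lambda^{-\delta}$. So the convolution of the slow $e_{z_j}$ is within $C\lambda^{-\delta}s^N$ of $y$ on $[0,s]$.

Let $\varkappa$ be the convolution of the functions $-z_je_{z_j}$ over the fast roots, or the Dirac mass if there are none. It has integral one, total variation at most $C$, and first absolute moment at most $C\lambda^{-\delta}$. Hence
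\[
|\varkappa*y(s)-y(s)|\le\int_{[0,s]}|y(s-s')-y(s)|\,d|\varkappa|(s')+|y(s)|\,|\varkappa|\big((s,\infty)\big)\le C\lambda^{-\delta}s^N.
\]
Moreover, $\lambda^{\gamma(N-1)}\prod_{\rm fast}(-z_j)=a\lambda^\kappa(1+O(\lambda^{-\delta}))$ for some $a\ne0$ and $\kappa\ge0$. Substituting $s=\lambda^\gamma t$ in \eqref{eq:conv}, we conclude that
\begin{equation}\label{eq:model}
a\lambda^\kappa m(t,\lambda)=y(\lambda^\gamma t)+O\big(\lambda^{-\delta}(\lambda^\gamma t)^N\big)\qquad\text{for }\lambda^{-\gamma}\le t\le1.
\end{equation}

\textbf{Step 2 (Isolating one frequency):}
Fix $h>0$ such that the numbers $e^{h\omega}$ are distinct. Fix a polynomial $\Pi(z)=\sum_l\pi_lz^l$ with $\Pi(e^{\ii h\nu})=1$ that vanishes to order $3N$ at every other $e^{h\omega}$. For $0\le\mu\le\sqrt R$ put
\[
s_0=\frac{\pi R^2}{2\gamma|\nu|},\qquad x=(1+\mu/R^2)^\gamma,\qquad\sigma=\ii\operatorname{sign}\nu.
\]
Then $x=1+\gamma\mu/R^2+O(R^{-3})$. For integer $\mu$ this gives
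\[
x-1=O(R^{-3/2}),\qquad e^{\ii\nu xs_0}=e^{\ii\nu s_0}\big(\sigma^\mu+O(1/R)\big).
\]
Expanding each $p_\omega$ at $xs_0$, we find
\[
\sum_l\pi_l\,y\big(x(s_0+lh)\big)=\sum_\omega e^{\omega xs_0}\sum_{j<N}\frac{(xh)^j}{j!}\,p_\omega^{(j)}(xs_0)\,\big((z\partial_z)^j\Pi\big)(e^{\omega xh}).
\]
For $\omega\ne\ii\nu$, the last factor is $O(|x-1|^{2N})=O(R^{-3N})$, while the product of the others is $O(R^{2N})$. For $\omega=\ii\nu$, we have $p_{\ii\nu}(xs_0)/p_{\ii\nu}(s_0)=1+O(R^{-3/2})$, and $p^{(j)}_{\ii\nu}(xs_0)/p_{\ii\nu}(s_0)=O(R^{-2})$ for $j\ge1$. Also $|p_{\ii\nu}(s_0)|\ge1/C$ for large $R$. Therefore
\begin{equation}\label{eq:filter}
\sum_l\pi_l\,y\big(x(s_0+lh)\big)=p_{\ii\nu}(s_0)e^{\ii\nu s_0}\big(\sigma^\mu+O(1/R)\big).
\end{equation}

\textbf{Step 3 (The function $w$):}
Put $\lambda_\mu=4\pi^2(K^2+H^2\mu)=\lambda_0(1+\mu/R^2)$ and
\[
t_l=\lambda_0^{-\gamma}(s_0+lh),\qquad w_l=\frac{a\lambda_0^\kappa\,\pi_l}{p_{\ii\nu}(s_0)e^{\ii\nu s_0}}.
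\]
Then $\lambda_\mu^\gamma t_l=x(s_0+lh)$ and $\sum_l|w_l|\le CR^{2A\kappa}$. Choose $A$ so large that $t_l\le1/2$ and $\lambda_0^{-\delta}R^{2N}\le1/R$ for large $R$. By \eqref{eq:model} and \eqref{eq:filter},
\[
\sum_lw_l\,m(t_l,\lambda_\mu)-\sigma^\mu=O(1/R)\qquad\text{for }\mu\le\sqrt R.
\]
For $\mu>\sqrt R$, the bound $|m|\le C$ shows that the left side has modulus at most $CR^{2A\kappa}\le C\mu^{4A\kappa+2}/R$.

Finally let $w=\eta^{-1}\sum_lw_l\mathbf 1_{[t_l,t_l+\eta]}$, with $\eta=R^{-2A(\kappa+b_1)-1}$. By \eqref{eq:growth}, passing from point values to these averages costs at most
\[
CR^{2A\kappa}\,\eta\,(1+\lambda_\mu)^{b_1}\le C(1+\mu)^{b_1}/R.
\]
The lemma follows for every sufficiently large $b$.\qed

\end{document}
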